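# Sharp Mixing Criteria for a GARCH-type Model with Infinite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the GARCH-type model $S=\sigma^2Z$ in which $\sigma^2$ is an affine function of the whole past of $S$, with coefficients $(a_j)$. We assume that $S$ has finite variance and that $\ln Z$ has a log-concave density. We give a necessary and sufficient condition for $\beta$-mixing. For noise with finite Fisher information, it reads $\sum_j ja_j^2<\infty$. For such noise, strong mixing has a different threshold, set by the moment index $\kappa>2$ of $S$. It holds when $\sum_{j\ge t}a_j^2=O(t^{-2\theta})$ for some $\theta>1/\kappa$, and the exponent $1/\kappa$ is sharp for Gaussian innovations. For such noise and $a_j\asymp j^{-\delta}$, both mixing coefficients have exact order $m^{1-\delta}$, and $\rho$-mixing fails if the noise is unbounded. Finally, for products of uniform variables and $\sigma^2\le1$, the linear wavelet estimator of the density of $\sigma^2$ keeps its i.i.d. rate even when $S$ is not mixing.

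**Keywords.** Absolute regularity, ARCH($\infty$) models, density estimation, maximal correlation, strong mixing.

**MSC:** 60G10, 62M10, 62G07.

## 1 Introduction

We study the strictly stationary sequence

$$S_t=\sigma_t^2Z_t,\qquad \sigma_t^2=a_0+\sum_{j\ge1}a_jS_{t-j},\qquad t\in\mathbb Z, \tag{1}$$

where the $Z_t$ are i.i.d. and positive, $a_0>0$ and $a_j\ge0$. This is the ARCH($\infty$) model for squared returns, see [16] and [9]. It contains the GARCH($p,q$) models.

Chesneau and Doosti [4] estimate the density of $\sigma_t^2$ from observations $S_t=\sigma_t^2Z_t$. They assume in turn that $(S_t)$ is strongly mixing, $\beta$-mixing, pairwise positive quadrant dependent (PPQD) or $\rho$-mixing. This raises a prior question: which of these four structures does the model (1) actually have?

For finite orders, geometric $\beta$-mixing is well understood, see e.g. [3] and [6]. With infinite memory, Markov chain methods no longer apply, and [5] works with a weaker coupling coefficient. The closest work is that of Fryzlewicz and Subba Rao [7], who bound the mixing coefficients of (1) from above by adding up $\mathbb L^1$ distances between conditional densities. When $a_j\asymp j^{-\delta}$, this requires at least $\delta>2$. Their only lower bound, of order $m^{-\delta}$ for bounded noise, comes from a single covariance. For chains on a finite alphabet, [8] derives $\beta$-mixing from a square-summability condition in the spirit of Kakutani [15]. Exact criteria are classical for Gaussian sequences [11]. We know of none for (1).

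Under the assumptions of Section 2, we obtain the following results.

- The sequence is $\beta$-mixing if and only if an explicit series converges (Theorem 4.1).
- For noise with finite Fisher information, and when $S_t$ has a moment of order above two, strong mixing holds under a weaker condition. This condition depends on the tail of $S_t$, which has no counterpart for Gaussian sequences. We prove a converse under two extra assumptions (Theorem 4.2). In particular, some Gaussian ARCH($\infty$) sequences with many finite moments are not strongly mixing.
- For the same noise and $a_j\asymp j^{-\delta}$, we find the exact mixing rate for every $\delta>1$ (Proposition 5.1).
- In the bounded framework of [4], the sequence is always $\rho$-mixing when the noise is a product of at least three uniform variables. With a single uniform variable it need not even be strongly mixing (Proposition 5.3).

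Section 2 lists the assumptions and Section 3 the definitions. The two main theorems are stated in Section 4 and applied in Section 5. All proofs are in Section 6.

## 2 Assumptions

Throughout, we suppose that

- **(A1)** $\ln Z_0$ has a log-concave density $f_{\ln Z}$;
- **(A2)** $\mathbb E(Z_0)\sum_{j\ge1}a_j<1$ and $\mathbb E(S_0^2)<\infty$.

Assumption (A1) covers squares of Gaussian and Student variables, as well as the noise of [4], a product of $\nu$ independent uniform variables on $[0,1]$. By *Gaussian innovations* we mean that $Z_0$ is the square of a standard normal variable.

Call a nonempty finite set $\gamma=\{t_1<\dots<t_\ell\}\subset\mathbb Z$ a *path*, and give it the weight

$$w(\gamma)=a_0Z_{t_1}\prod_{i=2}^{\ell}a_{t_i-t_{i-1}}Z_{t_i}.$$

The sequence we study is the integrable stationary solution of (1) constructed in [9]:

$$S_t=\sum_{\max\gamma=t}w(\gamma). \tag{2}$$

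By Minkowski's inequality, $\mathbb E(S_0^p)<\infty$ whenever $p\geq1$ and $\|Z_0\|_p\sum_{j\ge1} a_j<1$.

Our results are expressed through

$$\tau_t=\Big(\sum_{j\ge t}a_j^2\Big)^{1/2},\qquad \theta=\liminf_{t\to\infty}\frac{\ln(1/\tau_t)}{\ln t},\qquad \kappa=\sup\{p:\mathbb E(S_0^p)<\infty\}.$$

## 3 Mixing Coefficients and Hellinger Modulus

Fix $m\ge1$. The *past* is $(S_t)_{t\le0}$ and the *future* is $(S_t)_{t\ge m}$.

- $\alpha_m$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$.
- $\beta_m$ is the total variation distance between the joint law of the past and the future and the product of their laws.
- $\rho_m$ is the maximal correlation between square-integrable functions of the past and of the future.

The sequence is strongly mixing, $\beta$-mixing or $\rho$-mixing when the corresponding coefficient tends to zero. One has $2\alpha_m\le\beta_m$ and $4\alpha_m\le\rho_m$, see [2].

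The Hellinger modulus of the noise is

$$h(u)=\Big(\int\big(\sqrt{f_{\ln Z}(x)}-\sqrt{f_{\ln Z}(x-u)}\big)^2dx\Big)^{1/2},\qquad u\ge0.$$

It is continuous and subadditive. It is also nondecreasing: the level sets of $f_{\ln Z}$ are nested intervals, and the overlap of two nested intervals cannot grow as one is shifted further. Hence

$$h(xu)\le(1+x)h(u),\qquad x,u\ge0. \tag{3}$$

We call the noise *regular* if $h(u)=O(u)$, that is, if $f_{\ln Z}$ has finite Fisher information. By (3), we then have $h(u)\asymp u$ as $u\to0$. Gaussian and Student innovations are regular.

For a product of $\nu$ uniform variables, $f_{\ln Z}(x)=|x|^{\nu-1}e^x/(\nu-1)!$ for $x<0$. Splitting the integral at $|x|=2u$ gives, as $u\to0$,

$$h(u)^2\asymp u\ \ (\nu=1),\qquad h(u)^2\asymp u^2\ln(1/u)\ \ (\nu=2),\qquad h(u)^2\asymp u^2\ \ (\nu\ge3). \tag{4}$$

## 4 Main Results

### 4.1 A criterion for $\beta$-mixing

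**Theorem 4.1.** *Under (A1) and (A2), $(S_t)$ is $\beta$-mixing if and only if*

$$\sum_{t\ge1}h(\tau_t)^2<\infty. \tag{5}$$

*For regular noise, (5) is equivalent to $\sum_{j\ge1}ja_j^2<\infty$.*

A nonincreasing summable sequence satisfies $a_j=O(1/j)$, and therefore $\sum_j ja_j^2<\infty$. So, with regular noise, every such model is $\beta$-mixing, however slowly $\sum_j a_j$ converges.

### 4.2 The threshold for strong mixing

**Theorem 4.2.** *Assume (A1), (A2) and $\kappa>2$.*

*(a) If the noise is regular and $\theta>1/\kappa$, then $(S_t)$ is strongly mixing.*

*(b) Suppose that $Z_0$ has moments of all orders and that $a_j=O(j^{-\lambda})$ for some $\lambda>1/\kappa$. If $\theta<1/\kappa$, then $(S_t)$ is not strongly mixing.*

The condition on $a_j$ in (b) is automatic in case (a), and $a_j=O(j^{-1/2})$ always suffices for it.

The threshold has a simple explanation. The largest of $N$ past observations is about $N^{1/\kappa}$. It leaves an echo of Euclidean size about $N^{1/\kappa}\tau_N$ in the future volatilities. Strong mixing fails when the future can detect this echo.

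For Gaussian innovations with $\kappa>2$ and $a_j=O(j^{-\lambda})$, $\lambda>1/\kappa$, the two theorems give three regimes.

| Range of $\theta$ | Behaviour of $(S_t)$ |
|---|---|
| $\theta>1/2$ | $\beta$-mixing |
| $1/\kappa<\theta<1/2$ | strongly mixing, not $\beta$-mixing |
| $\theta<1/\kappa$ | not strongly mixing |

The last two regimes occur with arbitrarily many finite moments. Fix $\kappa_1>2$, $\theta\in(1/(2\kappa_1),1/2)$ and $\lambda$ with $\max(\theta,1/\kappa_1)<\lambda<2\theta$. Take $a_1=1/\|Z_0\|_{\kappa_1}$. In each block $[N,2N)$, $N=2,4,8,\dots$, let $\lfloor N^{2\lambda-2\theta}\rfloor$ coefficients equal $cN^{-\lambda}$ and the others vanish. Then $(a_j)$ is summable and $\tau_t\asymp t^{-\theta}$. The paths of consecutive integers in (2) show that $\kappa\le\kappa_1$, and Minkowski's inequality shows that $\kappa\to\kappa_1$ as $c\to0$.

## 5 Applications

Assumptions (A1) and (A2) remain in force. We write $a_j\asymp j^{-\delta}$ when $j^\delta a_j$ is bounded away from $0$ and $\infty$ for $j\ge1$.

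### 5.1 Application to strong mixing and $\beta$-mixing rates

**Proposition 5.1.** *If the noise is regular and $a_j\asymp j^{-\delta}$ with $\delta>1$, then*

$$\alpha_m\asymp\beta_m\asymp m^{1-\delta}.$$

In this setting, the usual condition $\sum_m\beta_m<\infty$, used in [4, Proposition 5.2], holds exactly when $\delta>2$.

### 5.2 Application to $\rho$-mixing

**Proposition 5.2.**

*(a) Suppose that the noise is regular, $Z_0\le z_*$ and $z_*\sum_{j\ge1}a_j<1$. Define $(\chi_k)$ by $\sum_k\chi_kx^k=(1-z_*\sum_{j\ge1}a_jx^j)^{-1}$. Then*

$$\rho_m\le C\sum_{k\ge m}\chi_k\longrightarrow0.$$

*If moreover $a_j\asymp j^{-\delta}$, then $\rho_m\asymp m^{1-\delta}$.*

*(b) If $Z_0$ is unbounded and $a_j\asymp j^{-\delta}$ with $\delta>1$, then $(S_t)$ is not $\rho$-mixing.*

### 5.3 Application to products of uniform variables

As in [4], we now take the noise and the volatility in $[0,1]$:

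$$Z_0\text{ is a product of }\nu\text{ independent uniform variables on }[0,1],\qquad \sum_{j\ge0}a_j\le1. \tag{6}$$

This implies (A1) and (A2). Since $\sigma_t^2\ge a_0$, we drop the requirement in [4] that its density be positive on all of $[0,1]$.

**Proposition 5.3.** *Assume (6).*

*(a) The sequence is $\beta$-mixing if and only if*

$$\sum_t\tau_t<\infty\ \ (\nu=1),\qquad\sum_t\tau_t^2\ln(1/\tau_t)<\infty\ \ (\nu=2),\qquad\sum_jja_j^2<\infty\ \ (\nu\ge3).$$

*(b) If $\nu\ge3$, it is always $\rho$-mixing.*

*(c) If $\nu=1$ and $a_j=cj^{-\delta}$ with $c>0$, it is $\beta$-mixing for $\delta>3/2$ and not strongly mixing for $1<\delta<3/2$.*

### 5.4 Application to the PPQD case and to density estimation

The fourth structure always holds, as is well known: by (2), each $S_t$ is a nondecreasing function of independent variables, so $(S_t)$ is PPQD. Its covariances are summable, by (9) below. On that basis alone, [4, Proposition 5.4] gives the rate $n^{-2s/(2s+2\nu+4)}$. The i.i.d. rate in fact holds.

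We use the estimator of [4]. Let $\phi_{j,k}$, $0\le k<2^j$, be the scaling functions of a compactly supported wavelet basis on $[0,1]$ of class $\mathcal C^\nu$. They satisfy

$$\sup_x\sum_k\big(\phi_{j,k}^{(i)}(x)\big)^2\le C2^{(2i+1)j},\qquad 0\le i\le\nu. \tag{7}$$

The ball $B^s_{2,\infty}(M)$ is defined through wavelet coefficients, as in [4]. Its elements lie within $C2^{-js}$, in $\mathbb L^2$, of the span of $(\phi_{j,k})_k$. Let $T_\nu$ be the $\nu$-th iterate of $T(g)(x)=(xg(x))'$, and set

$$\hat f=\sum_k\Big(\frac1n\sum_{t=1}^nT_\nu(\phi_{j,k})(S_t)\Big)\phi_{j,k},\qquad 2^j\asymp n^{1/(2s+2\nu+1)}.$$

**Proposition 5.4.** *Assume (6) with any $\nu\ge1$. If $\sigma_0^2$ has a density $f_{\sigma^2}\in B^s_{2,\infty}(M)$, $s>0$, then*

$$\mathbb E\int_0^1(\hat f-f_{\sigma^2})^2\le Cn^{-2s/(2s+2\nu+1)}.$$

**General Remark.** The four structures are pairwise distinct within the model (1). Gaussian innovations with power-law coefficients give $\beta$-mixing without $\rho$-mixing. Under (6) with $\nu\ge3$, sparse coefficients give $\rho$-mixing without $\beta$-mixing. Theorem 4.2(b) gives PPQD without strong mixing.

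**Conclusions and Perspectives.** Under (A1) and (A2), $\beta$-mixing is completely characterized. For strong mixing, we have not decided the boundary $\theta=1/\kappa$, nor the range $\theta<1/\kappa$ without the extra assumptions of Theorem 4.2(b). General criteria for $\rho$-mixing, and for strong mixing with irregular noise, also remain open.

## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the model and on fixed exponents. We write $|\cdot|_2$ for the $\ell^2$ norm and $\|\cdot\|$ for the operator norm.

We use three classical inequalities.

- *Harris:* two coordinatewise nondecreasing square-integrable functions of independent variables have nonnegative covariance.
- *Burkholder* [10]: for martingale differences $d_i$ and $1<p<\infty$, $\|\sum d_i\|_p\asymp\|(\sum d_i^2)^{1/2}\|_p$.
- *Poincaré* [1]: under (A1), $\mathbb V(g(\ln Z_0))\le C\,\mathbb E(g'(\ln Z_0)^2)$ for locally Lipschitz $g$.

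Let $\mathcal F_t=\sigma(Z_u,u\le t)$, which equals $\sigma(S_u,u\le t)$. Applying the Poincaré inequality to each martingale difference gives

$$\mathbb V\big(\mathbb E(F|\mathcal F_t)\big)\le C\sum_{u\le t}\mathbb E\Big(\Big(\frac{\partial F}{\partial\ln Z_u}\Big)^2\Big) \tag{8}$$

for bounded $F$ that is locally Lipschitz in each $\ln Z_u$.

Except in the last proof, we divide $Z_t$ and $S_t$ by $\mathbb E(Z_0)$ and multiply $a_j$, $j\ge1$, by it. Thus $\mathbb E(Z_0)=1$ and $\bar a=\sum_{j\ge1}a_j<1$.

Set $V_t=\sigma_t^2$, $\mu=\mathbb E(S_0)$ and $\zeta_t=V_t(Z_t-1)$. The $\zeta_t$ are stationary square-integrable martingale differences. Define $(\psi_k)$ by $\sum_k\psi_kx^k=(1-\sum_{j\ge1}a_jx^j)^{-1}$, and let

$$Y_t=\sum_{s\le0}a_{t-s}S_s,\qquad t\ge1.$$

Iterating (1) gives

$$S_t-\mu=\sum_{k\ge0}\psi_k\zeta_{t-k},\qquad \mathbb E(V_t|\mathcal F_0)=\sum_{s=1}^t\psi_{t-s}(a_0+Y_s)\quad(t\ge1). \tag{9}$$

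If $a_j\le Cj^{-\delta}$, then $\psi_k\le Ck^{-\delta}$. Indeed, among $n$ steps with sum $k$ one is at least $k/n$, so the $n$-fold convolution of $(a_j)_{j\geq 1}$ at $k$ is at most $Cn^{1+\delta}\bar a^{n-1}k^{-\delta}$. The same argument applies to $\chi_k$.

For $t\ge m$ we decompose

$$V_t=v_t+Y_t+e_t,\qquad v_t=a_0+\sum_{m\le s<t}a_{t-s}S_s,\qquad e_t=\sum_{0<s<m}a_{t-s}S_s. \tag{10}$$

Here $v_t$ is a function of the future, and $\sum_te_t<\infty$ almost surely.

### 6.1 Auxiliary lemmas

**Lemma 6.1.** *There is $c_0>0$ with the following properties. Let $b\in\ell^1(\mathbb Z)$ be nonzero, let $X=\sum_sb_s(S_s-\mu)$, and let $X^*$ be an independent copy of $X$.*

*(i) We have $\|X\|_2\le C|b|_2$ and $\mathbb P(|X-X^*|\ge c_0|b|_2)\ge c_0$.*

*(ii) If $b\ge0$, then $\mathbb P(X\le-x|b|_2)\le e^{-c_0x^2}$ for $x>0$.*

**Proof.** (i) By (9), $X=\sum_u\tilde b_u\zeta_u$ with $\tilde b_u=\sum_sb_s\psi_{s-u}$. Parseval's identity and $\bar a<1$ give $|\tilde b|_2\asymp|b|_2$, which proves the first bound. The inequalities of Jensen and Burkholder give

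$$\|X-X^*\|_{3/2}\ge\|X\|_{3/2}\ge c\,\mathbb E\Big(\Big(\sum_u\tilde b_u^2\zeta_u^2\Big)^{1/2}\Big)\ge c|\tilde b|_2\,\mathbb E|\zeta_0|.$$

So the $\mathbb L^{3/2}$ and $\mathbb L^2$ norms of $X-X^*$ are both of order $|b|_2$. The Paley–Zygmund argument gives the second bound.

(ii) We follow the proof of Janson's inequality [12]. Let $X_\gamma=b_{\max\gamma}w(\gamma)$ and $L=\sum_\gamma X_\gamma$, so that $X=L-\mathbb E(L)$. Let $L_\gamma$ be the sum of the $X_{\gamma'}$ over the paths $\gamma'$ that meet $\gamma$.

Under the probability with density $X_\gamma/\mathbb E(X_\gamma)$, the $Z_u$ remain independent and $L-L_\gamma$ keeps its law. For $y\ge0$, Harris's inequality therefore gives

$$\mathbb E(X_\gamma e^{-yL})\ge\mathbb E(X_\gamma e^{-yL_\gamma})\,\mathbb E(e^{-y(L-L_\gamma)})\ge\big(\mathbb E(X_\gamma)-y\,\mathbb E(X_\gamma L_\gamma)\big)\mathbb E(e^{-yL}).$$

Summing over $\gamma$ and integrating in $y$, we obtain $\ln\mathbb E(e^{-yX})\le y^2\Delta/2$, where $\Delta=\sum_\gamma\mathbb E(X_\gamma L_\gamma)$. If $\gamma$ and $\gamma'$ meet, then

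$$\mathbb E(X_\gamma X_{\gamma'})=\mathbb E(X_\gamma)\mathbb E(X_{\gamma'})\big(\mathbb E(Z_0^2)\big)^{|\gamma\cap\gamma'|}\le C\,\mathrm{Cov}(X_\gamma,X_{\gamma'}),$$

because $\mathbb E(Z_0^2)>1$. Hence $\Delta\le C\,\mathbb V(L)\le C|b|_2^2$, and Chernoff's bound concludes. $\square$

For a sequence $r=(r_t)_{t\ge1}$ of nonnegative numbers, let $P_r$ be the law of $(S_t)_{t\ge1}$ generated by

$$S_t=Z_t\Big(a_0+r_t+\sum_{1\le s<t}a_{t-s}S_s\Big).$$

In the stationary model, the conditional law of $(S_t)_{t\ge1}$ given $\mathcal F_0$ is $P_Y$. Let $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ dominates the total variation distance.

**Lemma 6.2.** *We have $H(P_r,P_{r'})^2\le\sum_th(|r_t-r_t'|/a_0)^2$.*

**Proof.** Write $h_t=h(|r_t-r'_t|/a_0)$. Given the same first $t-1$ coordinates, the two conditional laws of the next one are those of $vZ_0$ and $v'Z_0$, with $|\ln(v/v')|\le|r_t-r'_t|/a_0$. Their Hellinger affinity is at least $1-h_t^2/2$. Integrating from the last coordinate to the first, the affinity of the first $n$ coordinates is at least $\prod_{t\le n}(1-h_t^2/2)\ge1-\sum_th_t^2/2$. Let $n\to\infty$. $\square$

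Define the random matrix

$$\Gamma_{t,u}=\frac{\partial Y_t}{\partial\ln Z_u}=\sum_{\gamma\ni u,\ \max\gamma\le0}a_{t-\max\gamma}\,w(\gamma),\qquad t\ge1,\ u\le0.$$

Let $\Pi_m$ be the projection on the coordinates $u\le1-m$.

**Lemma 6.3.** *For regular noise, $\alpha_m^2\le C\,\mathbb E(\|\Gamma\Pi_m\|^2)$ and $\rho_m\le C\operatorname{ess\,sup}\|\Gamma\Pi_m\|$.*

**Proof.** Let $g$ be a bounded function of $S_1,\dots,S_n$ and $\Phi(r)=\int g\,dP_r$. The Cauchy–Schwarz inequality and Lemma 6.2 give

$$|\Phi(r)-\Phi(r')|\le C|r-r'|_2\big(\|g\|_{\mathbb L^2(P_r)}+\|g\|_{\mathbb L^2(P_{r'})}\big).$$

So $\Phi$ is Lipschitz, and its pointwise Lipschitz constant at $r$ is at most $C\|g\|_{\mathbb L^2(P_r)}$.

Put $F=\mathbb E(g|\mathcal F_0)=\Phi(Y)$. As a function of finitely many $\ln Z_u$ with $u\le1-m$, it is locally Lipschitz. Its squared gradient is almost everywhere at most $C\|\Gamma\Pi_m\|^2\,\mathbb E(g^2|\mathcal F_0)$. By (8),

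$$\mathbb V\big(\mathbb E(g|\mathcal F_{1-m})\big)\le C\,\mathbb E\big(\|\Gamma\Pi_m\|^2\,\mathbb E(g^2|\mathcal F_0)\big).$$

Both claims follow by stationarity and approximation. $\square$

The next lemma is a form of the deletion method of Janson and Ruciński [13].

**Lemma 6.4.** *Let $X_1,\dots,X_n$, $n\ge2$, be countable sums of nonnegative terms. Suppose that each term is a function of the $Z_u$ with $u$ in a fixed set of at most $d$ points, called its support. Let $B$ be the supremum, over $i$ and $u$, of the sum of the terms of $X_i$ whose support contains $u$. Then*

$$\mathbb E(\max_iX_i)\le e\max_i\mathbb E(X_i)+d\lceil\ln n\rceil\,\mathbb E(B).$$

**Proof.** Let $k=\lceil\ln n\rceil$. Let $X_i^{[k]}$ be the sum of the products of ordered $k$-tuples of terms of $X_i$ with pairwise disjoint supports. By independence, $\mathbb E(X_i^{[k]})\le(\mathbb E X_i)^k$. Each term already chosen excludes terms of total weight at most $dB$, so $X_i^{[k]}\ge(X_i-dkB)_+^k$. Thus

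$$\max_iX_i\le dkB+\Big(\sum_iX_i^{[k]}\Big)^{1/k}.$$

Apply Jensen's inequality and $n^{1/k}\le e$. $\square$

Let $M^\ell_{u,s}$ be the total weight of the paths with $\ell$ points that contain $u$ and end at $s$. Let $R^\ell_u=\sum_sM^\ell_{u,s}$.

**Lemma 6.5.** *For $1\le p<\kappa$, the numbers $\omega_\ell=\|R_0^\ell\|_p$ tend to zero geometrically. Moreover, for all nonnegative $(b_s)$,*

$$\mathbb E\Big(\sup_u\Big(\sum_sb_sM^\ell_{u,s}\Big)^p\Big)\le\omega_\ell^p\sum_sb_s^p. \tag{11}$$

**Proof.** Let $G_{u,s}$ be the total weight of the paths from $u$ to $s$, divided by $a_0Z_u$. Then $\sum_\ell R^\ell_0=S_0\sum_{s\ge0}G_{0,s}$. The last sum is independent of $S_0$ and, by time reversal, has the law of $V_0/a_0$. So $\sum_\ell R_0^\ell$ has all moments of order below $\kappa$. Since $\mathbb E(R_0^\ell)=\ell a_0\bar a^{\ell-1}$, Hölder's inequality gives the geometric decay.

By Jensen's inequality, the left side of (11) is at most

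$$\sum_sb_s^p\sum_u\mathbb E\big((R_u^\ell)^{p-1}M^\ell_{u,s}\big).$$

By stationarity, the inner sum equals $\mathbb E((R_0^\ell)^p)$. $\square$

**Lemma 6.6.** *Let $A_0,A_1$ be past events of probability at least $\varepsilon$, and let $B$ be a future event. Then $2\alpha_m\ge\varepsilon-\mathbb P(A_0\cap B)-\mathbb P(A_1\setminus B)$.*

**Proof.** Add the inequalities $\varepsilon\mathbb P(B)\le\mathbb P(A_0\cap B)+\alpha_m$ and $\varepsilon\mathbb P(B^c)\le\mathbb P(A_1\setminus B)+\alpha_m$. $\square$

### 6.2 Proofs of the theorems

**Proof of Theorem 4.1.** *Sufficiency.* Build $S'$ by (2), after replacing the $Z_u$, $u\le0$, by independent copies. For $t\ge m$, let $r_t=\sum_{s<m}a_{t-s}S_s$, and define $r'_t$ likewise from $S'$. The future of $S'$ is independent of $\mathcal F_0$ and has the stationary law. Condition on all the variables before time $m$. Convexity of the total variation distance and Lemma 6.2 give

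$$\beta_m\le\mathbb E\Big(\Big(\sum_{t\ge m}h(|r_t-r_t'|/a_0)^2\Big)^{1/2}\Big). \tag{12}$$

Write $t=m-1+k$. Lemma 6.1(i) gives $\|r_t-r'_t\|_2\le C\tau_k$. By (3), the $k$-th term of the sum has expectation at most $Ch(\tau_k)^2$, uniformly in $m$.

Only paths meeting $(-\infty,0]$ contribute to $S_s-S_s'$. So $\mathbb E|S_s-S'_s|$ is bounded and tends to $0$ as $s\to\infty$. For fixed $k$, it follows that $\mathbb E|r_t-r_t'|\to0$ as $m\to\infty$, and the expectation of the $k$-th term tends to $0$. Under (5), dominated convergence gives $\beta_m\to0$.

*Necessity.* Suppose that (5) fails and fix $m$. Let $S^*$ be an independent copy of the whole sequence, and define $Y^*,e^*$ from it. Given the two pasts, we build a test that tells which of them produced a future $y=(y_t)_{t\ge m}$. Set

$$b_t=a_0+Y_t+\sum_{m\le s<t}a_{t-s}y_s,\qquad b_t^*=b_t-Y_t+Y_t^*,\qquad h_t=h(|\ln(b_t/b_t^*)|).$$

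Let $f_b$ be the density of $bZ_0$. With $0/0=0$, define

$$\xi_t=\frac{\sqrt{f_{b_t}}-\sqrt{f_{b^*_t}}}{\sqrt{f_{b_t}}+\sqrt{f_{b^*_t}}}.$$

Then $|\xi_t|\le1$ and

$$\int\xi_t(f_{b_t}-f_{b^*_t})=h_t^2,\qquad\int\xi_t^2(f_{b_t}+f_{b_t^*})\le h_t^2.$$

Put $H_n=\sum_{t=m}^nh_t^2$ and $\Lambda_n=\sum_{t=m}^n\big(\xi_t(y_t)-\int\xi_tf_{b_t}\big)$.

Since $f_{\ln Z}$ is bounded and unimodal, $\int|f_{b+e}-f_b|\le Ce$ for $b\ge a_0$ and $e\ge0$. If $y$ is the future of $S$, the conditional density of $y_t$ given $\mathcal F_{t-1}$ and $S^*$ is $f_{b_t+e_t}$. As $\sum_te_t<\infty$, $\Lambda_n$ differs by an almost surely bounded amount from a martingale whose bracket is at most $H_n+C\sum_te_t$. The strong law for martingales gives $\Lambda_n/H_n\to0$ on $\{H_\infty=\infty\}$. If $y$ is the future of $S^*$, the same argument gives $\Lambda_n/H_n\to-1$ on that event.

Consider the event $\{H_\infty=\infty,\ \Lambda_n/H_n\to0\}$. It has probability $0$ in the second case. In both cases, the law of the triple formed by the two pasts and $y$ is within $\beta_m$ of the product of its three marginals. Hence, with $y$ the future of $S$,

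$$2\beta_m\ge\mathbb P(H_\infty=\infty).$$

Now $|\ln(b_t/b_t^*)|\ge|Y_t-Y^*_t|/(V_t+Y_t^*)$, and the denominator has bounded expectation. By Lemma 6.1(i), Markov's inequality and (3), we have $\mathbb P(h_t\ge c\,h(\tau_t))\ge c_0/2$ for every $t\ge m$.

If an event $\{H_\infty\le K\}$ had probability above $1-c_0/2$, integrating $H_\infty$ over it would give (5). So $\mathbb P(H_\infty=\infty)\ge c_0/2$, and $\beta_m\ge c_0/4$ for all $m$.

The last assertion of the theorem follows from $\sum_t\tau_t^2=\sum_jja_j^2$. $\square$

**Proof of Theorem 4.2(a).** We show that $\Gamma$ is almost surely compact and that $\mathbb E(\|\Gamma\|^2)<\infty$. Then $\|\Gamma\Pi_m\|\to0$, and Lemma 6.3 and dominated convergence conclude.

Choose $p\in(2,\kappa)$ with $\theta>1/p$. For $N=1,2,4,\dots$ and $i\ge0$, set

$$\varepsilon=2^{-i}\tau_N,\qquad J=J_{N,i}=\{j\in[N,2N):\varepsilon/2<a_j\le\varepsilon\}. \tag{13}$$

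Then $\Gamma$ is the sum, over these sets $J$ and over $\ell\ge1$, of the matrices

$$\Gamma^{J,\ell}_{t,u}=\sum_{s\le0,\ t-s\in J}a_{t-s}M^\ell_{u,s}.$$

Only $1\le t<2N$ and $s\in I=(-2N,0]$ contribute, so each of them has finite rank.

Fix $J$ and $\ell$. Put

$$\tilde R_u=\sum_{s\in I}M^\ell_{u,s},\qquad W_s=\sum_uM^\ell_{u,s}\tilde R_u.$$

For $x\in\ell^2$, let $y_s=\sum_{t\ge1,\,t-s\in J}a_{t-s}|x_t|$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_u\Big(\sum_{s\in I}M^\ell_{u,s}y_s\Big)^2\le\sum_{s\in I}W_sy_s^2\le\varepsilon^2|J|\sum_tx_t^2X_t,\qquad X_t=\sum_{s\in I\cap(t-J)}W_s.$$

Hence $\|\Gamma^{J,\ell}\|^2\le\varepsilon^2|J|\max_{1\le t<2N}X_t$.

We apply Lemma 6.4 to the $X_t$. The variable $W_s$ is the sum of $|\gamma\cap\gamma'|\,w(\gamma)w(\gamma')$ over pairs of paths with $\ell$ points such that $\max\gamma=s$ and $\max\gamma'\in I$. The support of such a term is $\gamma\cup\gamma'$, so $d=2\ell$. By stationarity, $\mathbb E(W_s)\le\mathbb E((R_0^\ell)^2)\le\omega_\ell^2$.

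By symmetry between $\gamma$ and $\gamma'$, the terms whose support contains a given point $z$ add up to at most

$$2\sum_{\gamma\ni z,\ |\gamma|=\ell,\ \max\gamma\in I}w(\gamma)\sum_{u\in\gamma}\tilde R_u\le2\ell\,\big(\sup_u\tilde R_u\big)^2.$$

By (11), $\mathbb E(B)\le2\ell\,\omega_\ell^2(2N)^{2/p}$. Lemma 6.4 now yields

$$\big(\mathbb E\|\Gamma^{J,\ell}\|^2\big)^{1/2}\le C\ell\,\omega_\ell\Big(\varepsilon|J|+\varepsilon|J|^{1/2}N^{1/p}(\ln2N)^{1/2}\Big). \tag{14}$$

It remains to sum (14). We have $\sum_\ell\ell\omega_\ell<\infty$ and $\sum_{N,i}\varepsilon|J|\le2\bar a$. Moreover $\varepsilon|J|^{1/2}\le\tau_N\min(2,2^{-i}N^{1/2})$, whose sum over $i$ is at most $C\tau_N\ln2N$. Since $\theta>1/p$, the series $\sum_N\tau_NN^{1/p}(\ln2N)^{3/2}$ over dyadic $N$ converges.

So $\sum_{J,\ell}\|\Gamma^{J,\ell}\|$ is square integrable. Thus $\Gamma$ is almost surely a norm limit of finite rank operators, and $\mathbb E(\|\Gamma\|^2)<\infty$. $\square$

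**Proof of Theorem 4.2(b).** Here $\kappa<\infty$. Choose $p>\kappa$ and $\eta>0$ with $\theta+4\eta<1/p$. Let $I_N=(-N/2,0]$.

**Step 1: the past contains a large value.** We claim that

$$\mathbb P\Big(\max_{s\in I_N}S_s\ge N^{1/p}\Big)\longrightarrow1. \tag{15}$$

The argument is modelled on moment arguments for directed polymers, see [14].

Write $G_n=G_{0,n}$, as in the proof of Lemma 6.5. Then $G_0=1$ and $G_n=g_nZ_n$, where $g_n=\sum_{j=1}^na_jG_{n-j}$. Let $\Sigma_k=\sum_{n=0}^kG_n$ and $G^*=\sup_nG_n$. Since $\sum_{n=1}^kg_n\le\bar a\Sigma_k$,

$$(1-\bar a)\Sigma_k\le1+\sum_{n=1}^k(G_n-g_n).$$

The last sum is a martingale. By Young's inequality, its quadratic variation is at most $2\sum_{n\le k}G_n^2\le2G^*\Sigma_k$. Take $\kappa<q<q'<p$. Burkholder's inequality gives

$$\|\Sigma_k\|_q\le C+C\|G^*\|_q^{1/2}\|\Sigma_k\|_q^{1/2}.$$

Each $\|\Sigma_k\|_q$ is finite, while $\|\Sigma_\infty\|_q=\|V_0\|_q/a_0=\infty$. Hence $\|G^*\|_q=\infty$. So there are $x>1$ and $n_0$ such that $\mathbb P(\max_{n\le n_0}G_n>x)\ge x^{-q'}$.

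We have $G_{0,n+n'}\ge G_{0,n}G_{n,n+n'}$. Restarting at successive first passage times, we get

$$\mathbb P\Big(\max_{n\le kn_0}G_n>x^k\Big)\ge x^{-kq'}.$$

Let $k$ be the least integer with $a_0x^k\ge N^{1/p}$, and note that $S_{u+n}\ge a_0Z_uG_{u,u+n}$. The interval $I_N$ contains at least $cN/\ln N$ disjoint blocks of length $kn_0+1$. Independently in each block, this lower bound reaches $N^{1/p}$ with probability at least $cN^{-q'/p}$. This proves (15).

**Step 2: the large value has an echo.** By the definition of $\theta$, we have $\tau_t\le t^{-\theta+o(1)}$. Also, $\sum_{N\le j<2N}a_j^2\ge N^{-2\theta-\eta/2}$ for infinitely many dyadic $N$. From now on $N\to\infty$ along these values.

The sets (13) with $i>2\log_2N$ contribute $O(N^{-3})$ to this sum. So one of the other sets $J$ satisfies

$$b|J|^{1/2}\ge N^{-\theta-\eta/2},\qquad\text{where } b=\min_{j\in J}a_j.$$

Since $b|J|\le1$, we get $|J|^{1/2}\le N^{\theta+\eta/2}$. Define

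$$x_N=N^{2\eta}|J|^{1/2},\qquad y_t=\mathbb E(Y_t)-\tau_t\ln N,\qquad Q_s=\sum_{t\in s+J}(Y_t-y_t)_+\quad(s\in I_N).$$

The $Q_s$ are functions of the past. By Lemma 6.1(i), uniformly in $s$,

$$\mathbb E(Q_s)\le C|J|\tau_{N/2}\ln N=o(x_N). \tag{16}$$

Let $\Omega_N$ be the past event on which

$$Y_t-y_t\ge\max\big(0,\ a_{t-s}(S_s-\mu)\big)\quad\text{for all } N/2<t<2N,\ s\in I_N,\qquad\max_{1\le t<2N}Y_t\le N^{\eta/2}.$$

We check that $\mathbb P(\Omega_N)\to1$. For the first condition, apply Lemma 6.1(ii) to $Y_t$ and to $Y_t-a_{t-s}S_s$, and take a union bound.

For the second, apply Lemma 6.4 to the part of $Y_t$ that comes from paths with $\ell$ points. Its mean is at most $a_0\bar a^\ell$, and

$$B\le C\sup_u\sum_{s\le0}(1-s)^{-\lambda}M^\ell_{u,s}.$$

By (11) with an exponent in $(\max(1,1/\lambda),\kappa)$, $\mathbb E(B)$ tends to zero geometrically in $\ell$. Summing over $\ell$ gives $\mathbb E(\max_{t<2N}Y_t)\le C\ln N$, which suffices.

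Together with (15), this shows that, with probability tending to one,

$$\max_{s\in I_N}Q_s\ge b|J|(N^{1/p}-\mu)>N^\eta x_N. \tag{17}$$

**Step 3: two separated past events.** Write $Q_I=\max_{s\in I}Q_s$. For $x\ge x_N$, let $n(x)$ be the least number of sets $I\subset I_N$ that cover $I_N$ and each satisfy $\mathbb P(Q_I>x)\le1/2$. This function is nonincreasing. For large $N$, (16) gives $n(x_N)\le N$ and (17) gives $n(N^\eta x_N)\ge2$.

Let $D=\lceil2^{2/\eta}\rceil$. Among the levels $x=2^ix_N$, $i\geq0$, with $2x\le N^\eta x_N$, one satisfies $n(x)\le Dn(2x)$. Otherwise $n(x_N)$ would exceed $N$.

Take a minimal cover at this level. Suppose that each of its sets had $\mathbb P(Q_I>2x)\le1/(4D)$. Merging them in groups of $2D$ would give $n(2x)\le\lceil n(2x)/2\rceil$, which is impossible since $n(2x)\ge2$. So there are a deterministic set $I$ and a level $x\ge x_N$ such that

$$A_0=\{Q_I\le x\}\quad\text{and}\quad A_1=\{Q_I>2x\}$$

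both have probability at least $1/(4D)$.

**Step 4: the future tells them apart.** Fix $m$. For $N>2m$, the variables

$$\hat Q_s=\sum_{t\in s+J}\mathbf 1_{\{v_t\le N^\eta\}}(S_t-v_t-y_t),\qquad s\in I_N,$$

are functions of the future. By (10), $S_t-v_t-y_t=(Y_t-y_t)+e_t+\zeta_t$.

The $e_t$ contribute $O_{\mathbb P}(1)$, uniformly in $s$. With probability tending to one, $v_t\le N^\eta$ implies $V_t\le2N^\eta$ for all $m\le t<2N$. By Burkholder's inequality, for every $k\ge2$,

$$\Big\|\sum_{t\in s+J}\mathbf 1_{\{v_t\le N^\eta,\,V_t\le2N^\eta\}}\zeta_t\Big\|_k\le C_kN^\eta|J|^{1/2}.$$

Taking $k>1/\eta$, the maximum of these sums over $s\in I_N$ is $o_{\mathbb P}(x_N)$. Hence, uniformly in $s$,

$$\hat Q_s=\sum_{t\in s+J}\mathbf 1_{\{v_t\le N^\eta\}}(Y_t-y_t)_++o_{\mathbb P}(x_N).$$

The sum on the right is at most $Q_s$. On $\Omega_N$, (9) gives $\mathbb P(v_t>N^\eta|\mathcal F_0)\le CN^{-\eta/2}$. The first maximizer of $Q_s$ over $I$ is $\mathcal F_0$-measurable. At this point the sum is therefore $(1-o_{\mathbb P}(1))Q_I$, by Markov's inequality. Consequently

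$$\max_{s\in I}\hat Q_s=(1-o_{\mathbb P}(1))Q_I+o_{\mathbb P}(x_N).$$

The event $B=\{\max_{s\in I}\hat Q_s>3x/2\}$ thus satisfies $\mathbb P(A_0\cap B)+\mathbb P(A_1\setminus B)\to0$. Lemma 6.6 gives $\alpha_m\ge1/(8D)$ for every $m$. $\square$

### 6.3 Proofs of the propositions

**Proof of Proposition 5.1.** *Upper bound.* Here $\tau_t\asymp t^{1/2-\delta}$, and $\sum_{s\le t}\tau_s\le Ct^{1/2}$. With the notation of (12),

$$r_t-r_t'=Y_t-Y_t'+\sum_{0<s<m}a_{t-s}(S_s-S_s').$$

The sequences $S$ and $S'$ share the $Z_u$ for $u\ge1$. So (1) and Lemma 6.1(i) give, for $s\geq 1$,

$$\mathbb E|S_s-S'_s|\le C\tau_s+\sum_{0<u<s}a_{s-u}\mathbb E|S_u-S_u'|.$$

Hence $\mathbb E|S_s-S_s'|\le C\sum_{u=1}^s\psi_{s-u}\tau_u\le C\tau_s$, as one sees by splitting the sum at $s/2$. By (12), regularity and the triangle inequality in $\ell^2$,

$$\beta_m\le C\Big(\sum_{t\ge m}\tau_t^2\Big)^{1/2}+C\sum_{0<s<m}\tau_{m-s}\tau_s\le Cm^{1-\delta}.$$

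*Lower bound.* Let

$$U=m^{-1/2}\sum_{-m<u\le0}(Z_u-1),\qquad W=m^{-1/2}\sum_{m\le t<2m}(S_t-\mu).$$

Both have bounded second moments. Let $\bar U,\bar W$ be their projections on $[-K,K]$. The first is a function of the past and the second of the future, so $\mathrm{Cov}(\bar U,\bar W)\le4K^2\alpha_m$.

Decomposing both variables into martingale differences gives

$$\mathrm{Cov}(\bar U,\bar W)=\frac12\sum_{-m<u\le0}\mathbb E(\Delta_u\bar U\,\Delta_u\bar W).$$

In the term of index $u$, the variables $\bar U$ and $\bar W$ are evaluated on two copies of $(Z_t)$ that agree up to time $u$ and are independent afterwards. The symbol $\Delta_u$ denotes the change when $Z_u$ is replaced by an independent copy $Z_u'$, the same in both factors. By monotonicity, each product is nonnegative.

For $K$ and $m$ large and $c$ small, the following hold together with probability at least $1/2$:

- the four values of $U$ and $W$ involved lie in $[-K,K]$;
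- $|Z_u-Z'_u|\ge c$;
- $\sum_{m\le t<2m}Z_t\ge m/2$ in the copy used for $W$.

The variable $S_t$ contains the term $Z_ta_{t-u}V_uZ_u$, and its other terms are nondecreasing in $Z_u$. On the above event we thus have $|\Delta_u\bar U|\ge cm^{-1/2}$ and $|\Delta_u\bar W|\ge cm^{1/2-\delta}$. Summing over $u$ gives $\alpha_m\ge cm^{1-\delta}$. $\square$

**Proof of Proposition 5.2.** (a) Replace every $Z_s$ by $z_*$ in (2) and cut the paths at $u$. This gives

$$0\le\frac{\partial V_t}{\partial\ln Z_u}\le C\chi_{t-u},\qquad u<t. \tag{18}$$

The entry $\Gamma_{t,u}$ is a subsum of this derivative. Young's inequality gives $\|\Gamma\Pi_m\|\le C\sum_{k\ge m}\chi_k$, and Lemma 6.3 applies. If $a_j\asymp j^{-\delta}$, then $\chi_k\le Ck^{-\delta}$. The matching lower bound follows from Proposition 5.1 and $\rho_m\ge4\alpha_m$.

(b) Let $X=Y_m$ and $\tilde X=\sum_{s<m}a_{2m-1-s}S_s$. They have the same law. For $2m\le t<3m$,

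$$cX\le V_t-v_t\le C\tilde X.$$

Moreover $Y_s\le C(m/s)^\delta X$ for $1\le s\le3m$. So (9) and $\psi_k\le Ck^{-\delta}$ give $\mathbb E(v_t|\mathcal F_0)\le C(1+X)$ for these $t$.

Let $g(z)=z/(1+z)$ and $\bar g(x)=\mathbb E\big(g((1+x)Z_0)-g(Z_0)\big)$. Then $c\min(x,1)\le\bar g(x)\le x$ for $x\ge0$. Set

$$F=\frac1m\sum_{t=2m}^{3m-1}\big(g(S_t/v_t)-\mathbb Eg(Z_0)\big),\qquad\bar F=\frac1m\sum_{t=2m}^{3m-1}\bar g\Big(\frac{V_t-v_t}{v_t}\Big).$$

The variable $F$ is a function of the future. By Azuma's inequality,

$$\mathbb P\big(|F-\bar F|>m^{-1/3}\,\big|\,\mathcal F_0\big)\le2\exp(-m^{1/3}/2).$$

We always have $\bar F\le C_1\tilde X$. With conditional probability at least $3/4$ given $\mathcal F_0$, at least half of the $v_t$ are below $C(1+X)$. In that case $\bar F\ge c_1\min(X,1)$. We may assume $c_1\le C_1$, and we put $K=4C_1/c_1$.

Let $\pi(x)=\mathbb P(X>x)$ and $0<\eta<\min(1/3,\delta-1)$. Since $\mathbb E(X)\le Cm^{1-\delta}$, we have $\pi(m^{-\eta})\to0$. A run of $\lceil C\ln m\rceil$ values $Z_u\ge2/a_1$ ending at time $0$ forces $X\ge a_mS_0>1$. As $Z_0$ is unbounded, $\pi(1)\ge m^{-C}$.

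There are at least $c\ln m$ levels $K^{-i}$ in $[m^{-\eta},1/K]$. So one of them, $x$, satisfies $\pi(Kx)\ge c\,\pi(x)$, with $c$ independent of $m$.

Take $A=\{X>Kx\}$ and $B=\{F>2C_1x\}$. For large $m$,

$$\mathbb P(B|A)\ge\tfrac12,\qquad\mathbb P(B)\le\pi(x)+2\exp(-m^{1/3}/2)\le C\,\mathbb P(A),$$

and $\mathbb P(A)\to0$. The correlation between $\mathbf 1_A$ and $\mathbf 1_B$ is therefore bounded away from zero. $\square$

**Proof of Proposition 5.3.** Part (a) follows from Theorem 4.1 and (4). Part (b) follows from Proposition 5.2(a). The first claim of (c) follows from (a).

Let $\nu=1$ and $1<\delta<3/2$. After normalization, $Z_0$ is uniform on $[0,2]$, and $V_t$ is bounded. Fix $m$, and choose integers $L=L_N$ with $N^{\delta-1/2}\ll L\ll N$. Put $\tilde Y_t=Y_t-\mathbb E(Y_t)$ and, for $N\ge m$,

$$\hat Y=\max_{N\le t<N+L}\big(S_t/2-v_t-\mathbb E(Y_t)\big)=\max_{N\le t<N+L}\big(\tilde Y_t+e_t-V_t(1-Z_t/2)\big).$$

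This is a function of the future. In this range of $t$, Lemma 6.1(i) gives $\|\tilde Y_{t+1}-\tilde Y_t\|_2\le CN^{-\delta-1/2}$. Also $\max_te_t=O_{\mathbb P}(N^{-\delta})$ and $\min_t(1-Z_t/2)=O_{\mathbb P}(1/L)$. Hence

$$\hat Y-\tilde Y_N=O_{\mathbb P}\big(LN^{-\delta-1/2}+N^{-\delta}+1/L\big)=o_{\mathbb P}(\tau_N).$$

By Lemma 6.1(i), $\tilde Y_N$ is at distance at least $c_0\tau_N/2$ from its median with probability at least $c_0/2$. So there is a number $x$ such that the past events $\{\tilde Y_N\le x\}$ and $\{\tilde Y_N\ge x+c_0\tau_N/2\}$ both have probability at least $c_0/4$.

Apply Lemma 6.6 with $B=\{\hat Y>x+c_0\tau_N/4\}$ and let $N\to\infty$. We get $\alpha_m\ge c_0/8$ for every $m$. $\square$

**Proof of Proposition 5.4.** We return to the scale (6). For $U$ uniform on $[0,1]$, we have $\mathbb E(T(g)(vU))=g(v)$. Iterating, $\mathbb E(T_\nu(g)(vZ_0))=g(v)$. The error on the $k$-th coefficient is

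$$\frac1n\sum_{t=1}^n\big(T_\nu(\phi_{j,k})(S_t)-\phi_{j,k}(V_t)\big)+\frac1n\sum_{t=1}^n\big(\phi_{j,k}(V_t)-\mathbb E\phi_{j,k}(V_0)\big).$$

The first sum is a martingale. By (7), the second moments of the first term add up over $k$ to at most $C2^{(2\nu+1)j}/n$.

For the second term we use (8) and (18), neither of which requires regular noise. By Young's inequality and (7), its second moments add up to at most

$$\frac C{n^2}\sum_k\sum_u\mathbb E\Big(\Big(\sum_{1\le t\le n,\ t>u}|\phi_{j,k}'(V_t)|\,\chi_{t-u}\Big)^2\Big)\le\frac C{n^2}\sum_{t=1}^n\sum_k\mathbb E\big(\phi_{j,k}'(V_t)^2\big)\le\frac{C2^{3j}}n.$$

Since $\nu\ge1$, the risk is at most $C(2^{(2\nu+1)j}/n+2^{-2js})$. The choice of $j$ gives the result. $\square$
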